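\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lbar}{\bar{\mathcal{L}}}
\newcommand{\Vhat}{\widehat{V}}

\title{A Short Proof of the PAC-Bayes Certificate\\
for Nested Causal Bandits via Prior Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate that decides when a learned policy is deployed must hold
whichever policy is picked and whenever the log is inspected. The PRISM
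theorem of Woydt and Zuercher gives such a certificate for nested causal
bandits. Its proof follows the standard route to anytime PAC-Bayes bounds:
build a supermartingale, mix it over the prior, and apply Ville's inequality
and the Donsker--Varadhan formula. We prove the theorem at full strength by
one induction on the bound itself. The error probability $\delta$ is treated
as the total mass of the prior. The first episode can then be \emph{absorbed}
into the prior, which leaves the same problem with one episode fewer and, on
average, no more mass. With no episodes left, the bound says that a relative
entropy is non-negative. The proof uses only $1+x\le e^x$ and Tonelli's
theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An operator who replaces a legacy controller usually chooses both the new
policy and the date of the switch after looking at the logs. A lower
confidence bound on the new policy's value must therefore be uniform over
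candidates and over time. Woydt and Zuercher \cite{wz} prove such a bound,
called PRISM, for decisions nested across several timescales. Their proof
treats the two kinds of uniformity separately, with a variational formula for
the candidates and a martingale maximal inequality for time, and constructs a
process to connect the two.

We obtain both from one observation. The penalty $\KL(Q\|p_0)+\log(1/\delta)$
is the relative entropy of the posterior $Q$ with respect to $\delta p_0$, a
measure of mass $\delta$. Subtracting one episode's contribution from this
penalty gives the relative entropy of the same $Q$ with respect to another
measure. So the claim ``the bound fails with probability at most the mass of
the prior'', made for all finite measures at once, reduces to itself with a
shorter log.

\textbf{Contributions.}
\emph{A simpler proof.} We prove PRISM (Theorem~\ref{thm:prism}) with its
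original constants and quantifiers. The two facts in
Section~\ref{sec:prelim} and the three short steps in
Appendix~\ref{app:proof} are the entire argument. It has no filtration,
martingale or stopping time, and it cites no concentration, maximal or
variational inequality.
\emph{No loss of reach.} The same induction gives the excess-risk rate and the
extension to adaptive logging that \cite{wz} derive from their theorem
(Appendix~\ref{app:ext}).

\section{Related Work}
\label{sec:related}

\textbf{Time-uniform PAC-Bayes.} The closest work is that of Chugg, Wang and
Ramdas \cite{cwr}, whose recipe is the simplest earlier route to PRISM that we
know. It combines four tools: supermartingales, the method of mixtures, the
Donsker--Varadhan formula \cite{dv} and Ville's inequality \cite{ville}.
Haddouche and Guedj \cite{hg} and Jang et al.\ \cite{jang} argue in the same
way. The statement of our Lemma~\ref{lem:absorb} is a special case of the
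master theorem of \cite{cwr}; our contribution is its direct proof.

\textbf{Logarithmic smoothing and reweighting.} Sakhi et al.\ \cite{sakhi}
introduced logarithmic smoothing for off-policy learning, and Haddouche and
Sakhi \cite{hs} proved the sequential bound that \cite{wz} adapt. The
one-episode moment computation in Step~3 comes from this line of work. Step~1
is ordinary importance weighting in a structural model, as in Bottou et al.\
\cite{bottou}.

\textbf{Ruin theory and Gibbs measures.} Induction on the horizon, with a
conditioning on the first step, is the textbook proof of Lundberg's ruin
inequality \cite[Ch.~4]{kaas} and a basic device of Dubins and Savage
\cite{ds}. We borrow it and let the prior play the part of the initial
capital. The entropy facts \eqref{eq:tilt} and \eqref{eq:gibbs} are classical,
and they also underlie the Donsker--Varadhan formula \cite{catoni}. We know of
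no earlier proof that runs this induction on a PAC-Bayes bound.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} A \emph{posterior} $Q$ is a probability measure on a
parameter space $\Theta$, and $\E_Q$ averages over $\theta\sim Q$. For a finite
non-zero measure $\nu$ on $\Theta$, write $|\nu|=\nu(\Theta)$, and let $e^g\nu$
be the measure with density $e^g$ with respect to $\nu$. All functions and
policies are jointly measurable in their arguments.

\textbf{Relative entropy to a finite measure.} Set $\KL(Q\|\nu)=\E_Q\log q$ if
$Q$ has a density $q$ with respect to $\nu$, and $\KL(Q\|\nu)=\infty$
otherwise. For bounded $g$,
\begin{align}
  \KL(Q\|e^g\nu)&=\KL(Q\|\nu)-\E_Q\,g, \label{eq:tilt}\\
  \KL(Q\|\nu)&\ge 1-|\nu|. \label{eq:gibbs}
\end{align}
Both are trivial if $Q$ has no density. Otherwise \eqref{eq:tilt} holds because
the new density is $qe^{-g}$. For \eqref{eq:gibbs}, use $\log q\ge1-1/q$ and
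$\E_Q[1/q]=\nu(q>0)\le|\nu|$; this also shows that $\E_Q\log q$ is well defined.

\section{Nested Contextual Causal Bandits}
\label{sec:problem}

We recall the model of \cite{wz}, keeping the parts that the proof needs.

\begin{definition}[Episodes and branches]
An episode is a tree of decisions on levels $\ell=L,\dots,1$. It has $I_L$
decisions at level $L$, and $I_\ell$ decisions at level $\ell$ under each one
at level $\ell+1$. Each of its $N_L=\prod_\ell I_\ell$ \emph{branches} carries
contexts, actions, an outcome and a reward, generated in the order
\[
  C^{(L)},A^{(L)},\dots,C^{(1)},A^{(1)},Y,R.
\]
The variables before $A^{(\ell)}$ in this list form $\tilde c^{(\ell)}$. The
learnable mechanisms are $\Phi=\{C^{(\ell)}:\ell<L\}\cup\{Y,R\}$, with
parameter $\theta=(\theta_X)_{X\in\Phi}$ and true value $\theta^*$. The log
$\D_1,\D_2,\dots$ consists of episodes played by fixed legacy policies
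$\mu^{(\ell)}(\cdot\mid\tilde c^{(\ell)})$.
\end{definition}

\begin{definition}[Scope and value]
For a scope $\I\subseteq\{1,\dots,L\}$, the hybrid policy $\pi^\I_\theta$ plays
a candidate $\pi^{(\ell)}_\theta(\cdot\mid\tilde c^{(\ell)})$ at each
$\ell\in\I$ and $\mu^{(\ell)}$ elsewhere. Its value $v(\theta)$ is the expected
reward on a branch in the true environment. The policy $\pi^\I_Q$ samples
$\theta\sim Q$ for each episode and has value $V(\pi^\I_Q;\theta^*)=\E_Q\,v$.
Let $\Phi_\I=\{C^{(\ell)}:\ell<\max\I\}\cup\{Y,R\}$, with
$\Phi_\emptyset=\emptyset$. As in \cite{wz}, a \emph{factorised} posterior
$\prod_{X\in\Phi_\I}Q_X$ is completed by the prior's factors outside $\Phi_\I$.
\end{definition}

\begin{assumption}[Exogenous noise]
\label{ass:noise}
On a branch, every variable other than an action is a fixed function of the
earlier variables and of an exogenous vector $U$, which collects all noise
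terms and latent confounders. Actions are drawn from their policies with fresh
randomness. A change of policy alters neither these functions nor the law
of~$U$.
\end{assumption}

\begin{assumption}[I.i.d.\ episodes]
\label{ass:iid}
All branches follow the same model, and the logged episodes are i.i.d.
Branches of one episode may be dependent.
\end{assumption}

\begin{assumption}[Overlap]
\label{ass:overlap}
For $\ell\in\I$, the policy $\pi^{(\ell)}_\theta(\cdot\mid\tilde c^{(\ell)})$
has a density $\rho^{(\ell)}_\theta(\cdot\mid\tilde c^{(\ell)})$ with respect to
$\mu^{(\ell)}(\cdot\mid\tilde c^{(\ell)})$. For discrete actions this is the
ratio $\pi^{(\ell)}_\theta/\mu^{(\ell)}$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
These conditions hold in the model of \cite{wz} under their Assumptions~1--3.
We do not need additive noise or the greedy form of their candidates. Their
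backdoor condition needs no separate use, since in that model the latent
variables are not parents of the actions.
\end{remark}

\section{The Causal PAC-Bayesian Bound by Prior Absorption}
\label{sec:results}

Fix a scope $\I$. The weight of a branch $\mathbf i$ and the mean weighted
reward of an episode $\D$ are
\[
  w_{\mathbf i}(\theta)=\prod_{\ell\in\I}
  \rho^{(\ell)}_\theta\bigl(a^{(\ell)}_{\mathbf i}\mid\tilde c^{(\ell)}_{\mathbf i}\bigr),
  \qquad
  \Lbar(\theta,\D)=\frac1{N_L}\sum_{\mathbf i}w_{\mathbf i}(\theta)\,R_{\mathbf i}.
\]

\begin{assumption}[Bounded rewards and weights]
\label{ass:bounded}
Almost surely $0\le R\le R_{\max}$, and $\rho^{(\ell)}_\theta\le B^{(\ell)}_w$
for all $\theta$ and all $\ell\in\I$, where these constants are positive and
finite. Put $B=R_{\max}\prod_{\ell\in\I}B^{(\ell)}_w$.
\end{assumption}

After discarding one null set of episodes, $0\le\Lbar\le B$ for all $\theta$.

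\begin{theorem}[PRISM; Theorem~1 of \cite{wz}]
\label{thm:prism}
Let Assumptions~\ref{ass:noise}--\ref{ass:bounded} hold. Fix a data-free prior
$p_0=\prod_{X\in\Phi}p_{0,X}$, a level $\delta\in(0,1)$ and a temperature
$\lambda\in(0,1/B)$, and define
\begin{equation}
  \Vhat_K(Q)=B+\frac1{\lambda K}\sum_{k=1}^K
  \E_Q\log\Bigl(1-\lambda\bigl(B-\Lbar(\theta,\D_k)\bigr)\Bigr).
  \label{eq:ls}
\end{equation}
With probability at least $1-\delta$, every $K\ge1$ and every factorised $Q$
satisfy
\begin{equation}
  V(\pi^\I_Q;\theta^*)\ \ge\ \Vhat_K(Q)
  -\frac{\sum_{X\in\Phi_\I}\KL(Q_X\|p_{0,X})+\log(1/\delta)}{\lambda K}.
  \label{eq:prism}
\end{equation}
In particular, let $m_X=d_X(1+\sum_{\beta\in\mathrm{Pa}(X)}d_\beta)$, where
$d_X$ is the dimension of $X$ and $\mathrm{Pa}(X)$ its set of parents. If each
$\KL(Q_X\|p_{0,X})$ is $O(m_X\log K)$, then the sum in \eqref{eq:prism} is
$O(m\log K)$ with $m=\sum_{X\in\Phi_\I}m_X$.
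\end{theorem}

\textit{Proof sketch.}
\emph{(1) Reweighting}: once the noise is fixed, the weight turns the legacy
law of the actions into the hybrid law, so $\E\Lbar=v$.
\emph{(2) Absorption}: suppose $\E e^{h(\theta,\D)}\le1$ for each $\theta$, and
let $\psi_n(\nu)$ be the probability that
$\sum_{k\le K}\E_Q\,h(\theta,\D_k)$ exceeds $\KL(Q\|\nu)$ for some $Q$ and some
$K\le n$. For $|\nu|<1$, moving the first episode into the prior gives
\[
  \psi_{n+1}(\nu)=\E\,\psi_n\bigl(e^{h(\cdot,\D_1)}\nu\bigr),
\]
and $\psi_n(\nu)\le|\nu|$ follows by induction.
\emph{(3) Substitution}: take $\nu=\delta p_0$ and
$h=\lambda(B-v)+\log(1-\lambda(B-\Lbar))$.
Appendix~\ref{app:proof} gives the complete proof. \qed

\textbf{What the induction replaces.} Table~\ref{tab:compare} sets the proof
beside the martingale route. The last row is a small saving, which the recipe
of \cite{cwr} would also make with our choice of $h$. The main saving is in the
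first three rows: two supermartingale statements and a maximal inequality with
its own stopping argument become the single line \eqref{eq:step}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of a self-contained proof. Both routes also use
$\E\Lbar=v$, a one-episode moment computation and additivity of $\KL$.}
\label{tab:compare}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Martingale route} \cite{cwr,hs,wz} & \textbf{This paper}\\
\midrule
A filtration, and a supermartingale for each $\theta$ & \\
The prior mixture is again a supermartingale & the induction step \eqref{eq:step}\\
Ville's inequality, via the stopped process & \\
\midrule
The Donsker--Varadhan formula & the facts \eqref{eq:tilt} and \eqref{eq:gibbs}\\
\midrule
Jensen's inequality over the posterior (in \cite{wz}) & not needed\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Scope and extensions.} Factorisation enters only in the last lines of
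the proof. On the same event, \eqref{eq:prism} holds for every posterior with
$\KL(Q\|p_0)$ in place of the sum. A prior fitted on an independent data split
is covered by conditioning on that split. Appendix~\ref{app:ext} treats excess
risk and adaptive logging.

\section{Conclusion}

PRISM follows by induction once $\delta$ is regarded as the mass of the prior.
Two limits of this result should be noted.
\emph{(i)~The bound is unchanged}: it is no tighter, and it still excludes
actions that drive later contexts on their own level.
\emph{(ii)~The event is unchanged}: Remark~\ref{rem:meas} shows that we bound
the same event to which the martingale route applies Ville's inequality. The
gain is that this event is controlled directly, without martingale theory.

\appendix

\section{Full Proof of Theorem~\ref{thm:prism}}
\label{app:proof}

\subsection{Step 1: Reweighting One Branch}

\begin{lemma}[Mean of the weighted reward]
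\label{lem:mean}
For every $\theta$, $\E\,\Lbar(\theta,\D_1)=v(\theta)$.
\end{lemma}

\begin{proof}
Fix a branch and the value of its noise $U$. Each $\tilde c^{(\ell)}$ is then a
function of the actions above level $\ell$, and $R$ is a function of all the
actions. In the log, the actions have joint law
$\prod_\ell\mu^{(\ell)}(da^{(\ell)}\mid\tilde c^{(\ell)})$. Multiplying by
$w(\theta)$ turns each factor with $\ell\in\I$ into
$\pi^{(\ell)}_\theta(da^{(\ell)}\mid\tilde c^{(\ell)})$, which gives their law
under $\pi^\I_\theta$. Integrating $R$ and averaging over $U$ yields
$\E[w(\theta)R]=v(\theta)$. Now average over the branches.
\end{proof}

\subsection{Step 2: Absorbing the First Episode into the Prior}

\begin{lemma}[Failure probability is at most prior mass]
\label{lem:absorb}
Let $\D_1,\D_2,\dots$ be i.i.d., and let $h$ be bounded with
$\E\,e^{h(\theta,\D_1)}\le1$ for every $\theta$. For any finite non-zero measure
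$\nu$ on $\Theta$, the probability that
\begin{equation}
  \sum_{k=1}^K\E_Q\,h(\theta,\D_k)>\KL(Q\|\nu)
  \label{eq:fail}
\end{equation}
holds for some $K\ge0$ and some posterior $Q$ is at most $|\nu|$.
\end{lemma}

\begin{proof}
Let $\psi_n(\nu)$ be this probability with $K$ restricted to $0\le K\le n$. We
prove $\psi_n(\nu)\le|\nu|$ for all $\nu$ by induction on $n$. The lemma follows
as $n\to\infty$.

The claim is trivial when $|\nu|\ge1$, so let $|\nu|<1$. Then \eqref{eq:gibbs}
rules out $K=0$; in particular $\psi_0(\nu)=0$. For $K\ge1$, move the first
summand of \eqref{eq:fail} to the right. By \eqref{eq:tilt}, the inequality
becomes
\[
  \sum_{k=2}^K\E_Q\,h(\theta,\D_k)>\KL(Q\|\nu'),
  \qquad \nu'=e^{h(\cdot,\D_1)}\nu .
\]
This is \eqref{eq:fail} at time $K-1$ for the measure $\nu'$ and the log
$\D_2,\D_3,\dots$, which is independent of $\D_1$ and has the law of the original
log. Tonelli's theorem and the induction hypothesis give
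\begin{equation}
  \psi_{n+1}(\nu)=\E\,\psi_n(\nu')\le\E\,|\nu'|
  =\int\E\,e^{h(\theta,\D_1)}\,\nu(d\theta)\le|\nu|,
  \label{eq:step}
\end{equation}
which completes the induction.
\end{proof}

\begin{remark}[Measurability]
\label{rem:meas}
The quantifier over $Q$ does define an event. By \eqref{eq:tilt},
inequality \eqref{eq:fail} says $\KL(Q\|\nu_K)<0$, where
$\nu_K=e^{\sum_{k\le K}h(\cdot,\D_k)}\nu$. Some $Q$ satisfies this exactly when
$|\nu_K|>1$: use \eqref{eq:gibbs} in one direction and $Q=\nu_K/|\nu_K|$ in the
other. The mass $|\nu_K|$ is a measurable function of the log.
\end{remark}

\subsection{Step 3: Substitution}

Put $s(\theta)=\lambda(B-v(\theta))$ and
\begin{equation}
  h(\theta,\D)=s(\theta)+\log\Bigl(1-\lambda\bigl(B-\Lbar(\theta,\D)\bigr)\Bigr).
  \label{eq:h}
\end{equation}
This function is bounded, because $\Lbar$ and its mean $v$ lie in $[0,B]$ and
$\lambda B<1$. Lemma~\ref{lem:mean} gives $\E\,e^{h}=e^{s}(1-s)\le1$. Apply
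Lemma~\ref{lem:absorb} with $\nu=\delta p_0$. With probability at least
$1-\delta$, for all $K\ge1$ and all $Q$,
\[
  \lambda K\bigl(\Vhat_K(Q)-\E_Q\,v\bigr)
  =\sum_{k=1}^K\E_Q\,h(\theta,\D_k)
  \le\KL(Q\|\delta p_0)
  =\KL(Q\|p_0)+\log\frac1\delta .
\]
Now let $Q$ be factorised. If the sum in \eqref{eq:prism} is infinite, there is
nothing to prove. Otherwise $dQ/dp_0=\prod_{X\in\Phi_\I}dQ_X/dp_{0,X}$, so that
sum equals $\KL(Q\|p_0)$. Dividing by $\lambda K$ gives \eqref{eq:prism}. The
last sentence of the theorem follows by adding the finitely many terms. \qed

\section{Excess Risk and Adaptive Logging}
\label{app:ext}

The proof of Theorem~\ref{thm:prism} does not use this appendix. We recover here
the two corollaries of \cite{wz}.

\subsection{Excess-Risk Bound}

As in \cite{wz}, let the candidates depend only on
$\theta=(\theta_X)_{X\in\Phi_\I}\in\mathbb R^m$, and let $\hat Q_K$ maximise the
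right-hand side of \eqref{eq:prism} over factorised $Q$ at temperature
$\lambda_K=1/(2B\sqrt K)$. The argument is the usual two-sided one (see
\cite{sakhi}), with both sides supplied by Lemma~\ref{lem:absorb}.

\begin{corollary}[Excess risk]
\label{cor:excess}
In the setting of Theorem~\ref{thm:prism}, let each $p_{0,X}$ be a
non-degenerate Gaussian, and suppose that
$v(\theta^*)-v(\theta)\le C\|\theta-\theta^*\|$ for all $\theta$. There is a
constant $c_0$, depending only on $p_0$ and $\theta^*$, such that with
probability at least $1-\delta$, for all $K\ge1$,
\[
  v(\theta^*)-\E_{\hat Q_K}v\le
  \frac{C\sqrt m+B\bigl(1+4c_0+2m\log K+4\log\frac{2K(K+1)}{\delta}\bigr)}{\sqrt K}.
\]
\end{corollary}

\begin{proof}
Fix $K$, and put $\lambda=\lambda_K$, $\delta_K=\delta/(2K(K+1))$ and
$r(Q)=\KL(Q\|\delta_Kp_0)/(\lambda K)$. The variable $x=\lambda(B-\Lbar)$ lies in
$[0,\lambda B]\subseteq[0,\frac12]$, so $1/(1-x)\le1+x+2\lambda^2B^2$. With
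$t=\lambda(B-v)+2\lambda^2B^2$, the bounded function $h'=-\log(1-x)-t$ therefore
satisfies $\E\,e^{h'}\le(1+t)e^{-t}\le1$. Apply Lemma~\ref{lem:absorb} to $h$ and
to $h'$ with $\nu=\delta_Kp_0$. With probability at least $1-2\delta_K$, for all
$Q$,
\[
  \Vhat_K(Q)-r(Q)\le\E_Q\,v\le\Vhat_K(Q)+r(Q)+2\lambda B^2 .
\]
Since $\hat Q_K$ maximises the left-hand side, every factorised $Q$ satisfies
\[
  \E_Q\,v-\E_{\hat Q_K}v\le2\lambda B^2+2r(Q)
  =\frac{B}{\sqrt K}\Bigl(1+4\KL(Q\|p_0)+4\log\frac1{\delta_K}\Bigr).
\]
Take $Q=\mathcal N(\theta^*,K^{-1}\mathrm{Id})$. Then
$v(\theta^*)-\E_Q\,v\le C\sqrt{m/K}$. If $p_0=\mathcal N(\theta_0,\Sigma)$, the
Gaussian entropy formula gives $\KL(Q\|p_0)\le c_0+\frac m2\log K$ with
\[
  2c_0=\operatorname{tr}\Sigma^{-1}
  +(\theta^*-\theta_0)^\top\Sigma^{-1}(\theta^*-\theta_0)+\log\det\Sigma .
\]
A union bound finishes the proof, since $\sum_{K\ge1}2\delta_K=\delta$.
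\end{proof}

\subsection{Adaptive Logging}

Suppose that $\D_k$ is drawn from a kernel $P_k(\cdot\mid\D_1,\dots,\D_{k-1})$.
Let $h_k(\theta,\D_1,\dots,\D_k)$ be bounded, with $\int e^{h_k}\,dP_k\le1$ for
every $\theta$ and every history. Lemma~\ref{lem:absorb} then holds with $h_k$ as
its $k$-th summand. Indeed, let the induction hypothesis range over all such
sequences $(P_k,h_k)$ as well as all $\nu$. Fixing $\D_1$ leaves another such
sequence, so \eqref{eq:step} applies with $\psi_n$ computed for that sequence.

Now let the logging policy $\mu_k$ depend on earlier episodes and on a random
seed, which we record in $\D_k$. Suppose that the environment's noise is drawn
afresh in each episode, and that Assumptions~\ref{ass:overlap}
and~\ref{ass:bounded} hold for every $\mu_k$ with the same $B$. Compute the
weights of episode $k$ against $\mu_k$, and let $v_k(\theta)$ be the value of the
hybrid that follows $\mu_k$ outside $\I$. Lemma~\ref{lem:mean} applies once the
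history and the seed are fixed, so \eqref{eq:h} with $v_k$ in place of $v$
defines an admissible $h_k$. Step~3 then gives \eqref{eq:prism} with
$\frac1K\sum_{k\le K}\E_Q\,v_k$ on the left, which is the adaptive certificate of
\cite{wz}.

\end{document}
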